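# The Price of Diverse Client Selection: Optimal Rates for Federated Learning with Stochastic Greedy Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

DivFL selects $K$ of $N$ clients per round. Each pick is the best of $s$ random candidates for a facility location objective in gradient space. The known convergence bound has a non-vanishing error term, and it was left open how much better aggregation weights could help. We determine the best worst-case rate of any method that uses this selection rule and sees unselected clients only through their current pairwise gradient distances. For smooth, strongly convex problems with exact gradients and bounded mean-square heterogeneity, the optimal squared error after $T$ rounds has order

$$\rho=\max\{(KT)^{-1/s},\ s/N\},$$

apart from an exponentially decaying initialization term. This holds for all $2\le s\le N$ when $N\ge 2^{12}K^4$ and the dimension is unrestricted. Uniform sampling achieves $1/(KT)$, so the number of candidates divides the exponent of the rate. With uniformly bounded heterogeneity, the optimal order is $\rho^2$ for $s\ge3$, and $\log(KT)/(KT)$ for $s=2$ in the worst case over large $N$. An explicit weighting attains these rates. We also show that both weightings considered for DivFL have error floors that do not shrink with $K$.

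## 1 Introduction

A federated server can hear from only a few clients in each round, and many clients send similar updates. Balakrishnan et al. (2022) therefore proposed DivFL, which selects clients whose gradients represent the whole population. It runs the stochastic greedy algorithm on a facility location objective: draw $s$ candidates, keep the one that best covers the population, and repeat $K$ times.

Their analysis gives $\mathbb E\|w_T-w^*\|^2\le O(1/T)+O(\epsilon)$, where $\epsilon$ is an assumed bound on the error of the aggregated gradient. The analysis weights each selected client by the number of clients it represents, while the algorithm uses equal weights. The authors point out that better weights may exist. This raises a natural question. Can some aggregation scheme remove the term $\epsilon$ and keep the rate $1/T$?

In this paper, we show that none can in the worst case, and we find the best rate that is possible. Under bounded mean-square heterogeneity, and for $N$ large relative to $K$, it is $\max\{(KT)^{-1/s},s/N\}$. Two candidates per pick already turn $1/T$ into $1/\sqrt T$. With $s\ge\log_2(KT)$ candidates and $N\ge400K$, the worst-case error stays at a constant level. The lower bound allows arbitrary weights, local solvers, control variates and server memory. The selected clients may even upload their entire loss functions.

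The obstacle is a scattered minority of clients who share a direction that nobody else has. A diversity rule is meant to find such clients. We construct a population in which it ranks them at or near the bottom at every pick, although their gradients are the most unusual. For the matching upper bound, we observe that the table of distances determines the probability of each pick. The server can therefore undo the selection bias for all but the lowest-ranked clients.

## 2 Background and Related Work

We consider the objective

$$\min_{w\in\mathbb R^d} f(w)=\frac1N\sum_{i=1}^N F_i(w),$$

with minimizer $w^*$. Uniform sampling of $K$ clients per round gives minibatch SGD, whose squared error has order $1/(KT)$.

**Client Selection in Federated Learning.** The guarantees for DivFL, for its precursor CRAIG (Mirzasoleiman et al., 2020), and for Power-of-Choice (Cho et al., 2020) are upper bounds with a non-vanishing bias. Uneven participation can be corrected when every client participates with positive probability (Wang & Ji, 2024; Ying et al., 2025). Stochastic greedy selection need not satisfy this condition.

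The closest lower bounds we know are those of Yang et al. (2022; 2024), who obtain a constant error when participation is adversarial or incomplete. In our setting the adversary chooses only the losses, and DivFL itself decides who participates. To our knowledge, no lower bound over all aggregation methods was known for this rule.

**Greedy Selection from Sampled Candidates.** Stochastic greedy is due to Mirzasoleiman et al. (2015), and its guarantee for submodular maximization improves with $s$. For greedy $k$-means++, extra candidates can worsen the clustering cost (Bhattacharya et al., 2020; Grunau et al., 2023). We study a different quantity, namely what can be learned about the population from the selected points.

**Inverse Probability Weighting.** Our estimator is a trimmed form of the ordered estimator of Raj (1956), which builds on Horvitz & Thompson (1952). It is well known that small sampling probabilities slow down estimation and call for trimming (Khan & Tamer, 2010; Ma & Wang, 2020). Those results do not say which probabilities a facility location rule can produce, nor what is possible when all pairwise distances are known. Our construction addresses both points. It uses lines over a finite field, as in the superimposed codes of Kautz & Singleton (1964).

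## 3 Learning from Diversely Selected Clients

In this section, we define the class of methods under study and then present the aggregation rule that is optimal within it.

### 3.1 The Selection Protocol

Fix $2\le s\le N$ and $1\le K\le N$. At a point $w$, write $g_i=\nabla F_i(w)$ and

$$D_{ij}=\|g_i-g_j\|,\qquad G(S)=\sum_{i=1}^N\min_{j\in S}D_{ij}.$$

A round starts from $S_0=\emptyset$. At pick $j=1,\dots,K$, we draw $s$ distinct candidates uniformly from $[N]\setminus S_{j-1}$, or take all remaining clients if fewer than $s$ are left. The candidate $v_j$ minimizing $G(S_{j-1}\cup\{v\})$ is added to form $S_j$. Ties are broken by index. This is the selection rule of DivFL, and $s=N$ gives the exact greedy algorithm. For nonempty $S$, the *gain* of $v$ is $G(S)-G(S\cup\{v\})$.

A **DivFL-based method** runs for $T$ rounds. In each round it names a point $w$, and it is shown the table $D$ at $w$ and the picks $v_1,\dots,v_K$, drawn with fresh randomness. It may exchange any information with the selected clients. It learns nothing else about the others. At the end it outputs a point $\hat w$.

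Some restriction on unselected clients is necessary, since a server that averages all $N$ gradients is no longer selecting clients. Throughout, we write

$$n=KT,\qquad p=n^{-1/s},\qquad \rho=\max\{p,\ s/N\}.$$

### 3.2 Rank-Weighted Aggregation

Before pick $j$, rank the $m=N-j+1$ remaining clients from least preferred (rank 1) to most preferred (rank $m$). The server can compute this ranking from $D$. A client $i$ of rank $r\ge s$ is picked with probability

$$\pi_j(i)=\frac{\binom{r-1}{s-1}}{\binom ms}=\frac sm\prod_{l=1}^{s-1}\frac{r-l}{m-l}\ \ge\ \frac sN\Big(\frac{r-s+1}{N}\Big)^{s-1}.\tag{1}$$

Call a remaining client *kept* if $r-s+1\ge pN$, and *dropped* otherwise. Given a baseline vector $b$, define

$$Y_j=\frac1N\Bigg[\sum_{i\in S_{j-1}}(g_i-b)+\mathbf 1\{v_j\text{ is kept}\}\,\frac{g_{v_j}-b}{\pi_j(v_j)}\Bigg],\qquad \hat g=b+\frac1K\sum_{j=1}^K Y_j.\tag{2}$$

Algorithm 1 takes $b$ from a separate round. Thus $\hat g$ is a combination of selected gradients whose weights sum to one and are computed from the table and the picks.

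> **Algorithm 1** Rank-weighted aggregation
>
> **Input:** $T\ge4$, $L$, $\mu$. Set $w_0=0$ and $T_0=\lfloor T/4\rfloor$.
>
> **for** $t=1,\dots,2T_0$ **do**
> 1. Run one round at $w_{t-1}$, and let $b$ be the gradient of its first pick.
> 2. Run a second round at $w_{t-1}$, and form $\hat g$ by Eq. (2).
> 3. Set $\eta_t=1/L$ if $t\le T_0$, and $\eta_t=2/(2L+\mu(t-T_0))$ otherwise.
> 4. Set $w_t=w_{t-1}-\eta_t\hat g$.
>
> **return** $\hat w=w_{2T_0}$

## 4 Convergence Analysis

In this section, we state the lower bound and the matching guarantee for Algorithm 1. Gradients are exact throughout. We use the following assumptions.

**Assumption 1.** *The function $f$ is $L$-smooth and $\mu$-strongly convex.*

**Assumption 2** (Mean-square heterogeneity). *For all $w$, $\frac1N\sum_i\|\nabla F_i(w)-\nabla f(w)\|^2\le\zeta^2$.*

**Assumption 3** (Uniform heterogeneity). *For all $w$ and $i$, $\|\nabla F_i(w)-\nabla f(w)\|\le\zeta$.*

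Assumption 3 is stronger than Assumption 2. It plays the role of the bounded gradient assumption of Balakrishnan et al. (2022).

**Setup.** Our hard instances are *isotropic quadratics*, $F_i(w)=\frac\mu2\|w-c_i\|^2$. They satisfy Assumption 1 with $L=\mu$, and $w^*$ is the mean $\bar c$ of the centers. Their table $D_{ij}=\mu\|c_i-c_j\|$ does not depend on $w$. Building it from several local gradient steps would only rescale it. Let $W$ be the span of the centers of all clients selected during the $T$ rounds.

**Lemma 1.** *For any centers $c_1,\dots,c_N$ and any DivFL-based method, there is an orthogonal map $U$ such that, on the instance with centers $Uc_i$,*

$$\mathbb E\|\hat w-w^*\|^2\ge\mathbb E\operatorname{dist}(\bar c,W)^2.$$

The next lemma is the main construction. It needs the size condition

$$N\ge\min\{2^{12}K^4,\ 2^7K\rho^{-3/2}\}.\tag{3}$$

**Lemma 2.** *Assume (3), and let $1\le\Delta\le\max\{1,\rho^{-1/2}/24\}$. There are a unit vector $u$ and centers in $\mathbb R^N$ with the following properties.*

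1. *A minority of $h$ clients, where $\rho/16\le h/N\le\min\{\rho,1/4\}$, have centers $\Delta(2e_i+u)$. The vectors $e_i$ and $u$ are orthonormal.*
2. *All other centers are unit vectors orthogonal to $u$ and to every $e_i$.*
3. *With probability at least $3/4$, no minority client is selected in any of the $T$ rounds.*

We can now state the main results. Below, $c>0$ is an absolute constant.

**Theorem 1** (Lower bound). *Fix a DivFL-based method. In each of the following cases there is an isotropic quadratic instance in $\mathbb R^N$, with $\|w^*\|\le\zeta/\mu$, on which*

$$\mathbb E\|\hat w-w^*\|^2\ge c\,\frac{\zeta^2}{\mu^2}\,\Phi.$$

*(a) Condition (3) holds, the instance satisfies Assumption 2, and $\Phi=\rho$.*

*(b) Condition (3) holds, the instance satisfies Assumption 3, and $\Phi=\rho^2$.*

*(c) $s=2$, $n\ge16$, $N$ belongs to an infinite set depending on $n$, the instance satisfies Assumption 3, and $\Phi=(\ln n)/n$.*

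**Theorem 2** (Convergence of Algorithm 1). *Let Assumption 1 hold and let $T\ge4$. Under Assumption 2, put $\Psi=\rho$. Under Assumption 3, put $\Psi=\rho^2$ for $s\ge3$ and $\Psi=\rho^2+(\ln n)/n$ for $s=2$. Then*

$$\mathbb E\|\hat w-w^*\|^2\le\|w^*\|^2e^{-\mu T/(8L)}+240\,\frac{\zeta^2}{\mu^2}\,\Psi.$$

Apart from the initialization term, Theorem 2 matches part (a) for all $s\ge2$, part (b) for all $s\ge3$, and part (c). The constants do not depend on $s$, $K$, $N$, $T$ or the condition number. The term $s/N$ does not vanish as $T\to\infty$, so for a fixed population with $N\ge2^{12}K^4$ some error floor is unavoidable.

Theorem 1 also covers weights chosen with full knowledge of all $N$ gradients. If a method starts at zero and moves along selected clients' gradients, its iterates stay in $W$, and our proofs bound $\operatorname{dist}(\bar c,W)$. For a single round, this gives the best possible value of $\epsilon$ in mean square.

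**Corollary 1.** *Suppose (3) holds with $T=1$. In the worst case under Assumption 2,*

$$\mathbb E\min_{\gamma\in\mathbb R^K}\Big\|\sum_{j=1}^K\gamma_jg_{v_j}-\nabla f(w)\Big\|^2=\Theta\big(\zeta^2\max\{K^{-1/s},s/N\}\big).$$

We sketch the argument here and give complete proofs in Appendices A and B. A group of mass $p$ that always ranks last is picked only when all $s$ candidates belong to it. This happens about $np^s=1$ times in total. Under Assumption 2 its members may have norm of order $p^{-1/2}$, so missing them costs squared error of order $(p\cdot p^{-1/2})^2=p$.

The difficulty is that such distant clients have a large gain from covering themselves. Nearly every majority client must have a larger gain, whichever clients have already been picked. We arrange this by indexing the majority by lines, so that each unselected line meets many lines that no selected line meets. For the upper bound, dropping the lowest $p$-fraction of ranks balances the squared bias $p$ against the variance $p^{1-s}/n=p$.

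## 5 The Two Weightings of DivFL

We now compare the optimal rate with the two weightings in Balakrishnan et al. (2022). *Cell-size weights* give a selected client the fraction of all clients for which it is the nearest selected client. *Uniform weights* give it $1/K$.

**Setup.** Run DivFL on isotropic quadratics with $E$ local steps and step sizes satisfying $0<\eta_t\le1/\mu$, $\eta_t\to0$ and $\sum_t\eta_t=\infty$. Then

$$w_{t+1}=(1-\theta_t)w_t+\theta_tX_t,\qquad \theta_t=1-(1-\eta_t\mu)^E,$$

where the weighted means $X_t$ of the selected centers are i.i.d. The quantity $a_t=\mathbb E\|w_t-\mathbb EX_0\|^2$ obeys $a_{t+1}=(1-\theta_t)^2a_t+\theta_t^2\operatorname{Var}X_0$, so it tends to zero. Hence $\mathbb E\|w_t-w^*\|^2$ tends to $\|\mathbb EX_0-w^*\|^2$, which we call the *floor*.

**Theorem 3.** *(a) Let $s\ge2$ and $N\ge16K$. With cell-size weights, some isotropic quadratic instance satisfying Assumption 3 has floor at least $\zeta^2/(576\mu^2)$.*

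*(b) Fix $s\ge2$, and let $K\to\infty$ and $N/K\to\infty$. With uniform weights, the supremum of the floor over isotropic quadratic instances satisfying Assumption 2 tends to*

$$\frac{(s-1)^2}{2s-1}\cdot\frac{\zeta^2}{\mu^2}.$$

The proof is in Appendix C. The constant in (b) is the square of the classical bound on the expected maximum of $s$ standardized samples (Gumbel, 1954; Hartley & David, 1954). In this limit, the diversity criterion can create as much bias as an adversary who chooses among the candidates.

## 6 Conclusion

We determined how far the guarantee of DivFL can be improved while its selection rule is kept. Under mean-square heterogeneity and condition (3), the optimal squared error has order $\max\{(KT)^{-1/s},s/N\}$. Recovering the rate $1/T$ requires changing the selection itself. For example, one uniformly drawn client per round suffices, since the server can run SGD on that client.

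Our lower bounds are worst-case, and the hard instance depends on the parameters, including $T$. They are consistent with the gains that DivFL shows on benchmarks. We have not treated populations too small for (3), or the variant whose table mixes gradients from different rounds.

# Appendix

## A Complete Analysis of the Lower Bound

### A.1 Proof of Lemma 1

We use Le Cam's two-point argument. Draw $U$ uniformly from the orthogonal group. The table depends neither on $U$ nor on the queried points, so the entire sequence of picks can be drawn in advance, independently of $U$. Condition on this sequence and on the method's own randomness.

Let $R$ be the reflection that fixes $W$ and negates $W^\perp$. Then $UR$ is also uniform. The instances given by $U$ and $UR$ have the same table and the same losses on all selected clients, so the method returns the same output on both. Their minimizers $U\bar c$ and $UR\bar c$ are at distance $2\operatorname{dist}(\bar c,W)$. The average of the two squared errors is therefore at least $\operatorname{dist}(\bar c,W)^2$. Taking expectations proves the bound on average over $U$, and hence for some $U$. ∎

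### A.2 Proof of Lemma 2

Selection is invariant under scaling, so we measure distances between centers. Put

$$H=\max\big\{\lfloor pN/4\rfloor,\ \min\{s-1,\lfloor N/4\rfloor\}\big\},\qquad h=\lceil H/2\rceil,\qquad M=N-h.$$

Condition (3) gives $N\ge128K$. Since $H\ge\max\{1,\lfloor pN/4\rfloor\}$, we have $H\ge pN/8$. Since $s-1\ge s/2$ and $\lfloor N/4\rfloor\ge s/8$, we also have $H\ge s/8$. Thus

$$\rho N/8\le H\le\min\{\rho,1/4\}\,N,$$

which gives the stated bounds on $h$.

**Step 1: the majority.** We construct $M$ unit vectors, at mutual distances at most $\sqrt2$, with the following property.

> **(P)** For every set $S$ of majority clients with $1\le|S|<K$, all but at most $H-h$ of the majority clients outside $S$ have gain greater than $2.5\Delta$.

It is enough to count the gain collected from majority clients.

*Case 1: $N\ge2^{12}K^4$.* Here $K^2\le\sqrt N/64$. Since $\rho\ge1/N$, we also have $\Delta\le\sqrt N/24$.

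By Bertrand's postulate there is a prime $Q\in[\sqrt M,2\sqrt M]$, and $Q>2K$. Choose $M$ distinct non-vertical lines in $\mathbb F_Q^2$, including $\lfloor M/Q\rfloor$ complete parallel classes. Since $M\ge3N/4$, every point lies on at least $0.43\sqrt N-1$ chosen lines.

Restrict each line to its $2K$ points with first coordinate in $\{1,\dots,2K\}$. The center of the corresponding client is the indicator vector of these points, divided by $\sqrt{2K}$. Two restricted lines share at most one point. Their centers are at distance $\sqrt2$ if they are disjoint, and $\sqrt{2-1/K}$ otherwise. These two values differ by at least $1/(3K)$.

Fix $S$ and a line $v\notin S$. Call a point *covered* if it lies on a restricted line of $S$. There are at most $2K^2$ covered points, and at least $K$ points of $v$ are uncovered.

Let $x$ be an uncovered point of $v$. Each covered point lies on at most one line through $x$. So the number of chosen lines through $x$, other than $v$, that contain no covered point is at least

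$$0.43\sqrt N-2-2K^2\ge\sqrt N/3.$$

Different points $x$ of $v$ give different lines. Each of these lines is at distance $\sqrt2$ from $S$ and is closer to $v$ by at least $1/(3K)$. The gain of $v$ is therefore at least

$$K\cdot\frac{\sqrt N}{3}\cdot\frac1{3K}=\frac{\sqrt N}{9}>2.5\Delta.$$

So (P) holds with no exceptions.

*Case 2: $N\ge2^7K\rho^{-3/2}$.* Split the majority into blocks whose sizes lie in $[\lceil2\Delta\rceil,2\lceil2\Delta\rceil)$. Clients in one block share a center, and the centers of different blocks are orthonormal. A client whose block misses $S$ has gain at least $2\sqrt2\Delta>2.5\Delta$. The blocks that meet $S$ contain at most $6K\Delta\le6K\rho^{-1/2}$ clients. Since $H\ge\rho N/8\ge16K\rho^{-1/2}$, this is at most $\lfloor H/2\rfloor=H-h$. So (P) holds.

The majority uses at most $2KQ\le N/16$ coordinates in Case 1 and at most $N/2$ in Case 2. This leaves room in $\mathbb R^N$ for $u$ and the $h$ vectors $e_i$.

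**Step 2: the minority ranks low.** Every distance between a minority client and a majority client equals $\lambda=\sqrt{5\Delta^2+1}$. Two minority clients are at distance $\sqrt8\Delta$. Since $\Delta\ge1$,

$$\sqrt2<\lambda<2.5\Delta<\sqrt8\Delta.$$

At the first pick of a round, a majority client has $G(\{v\})<(N-1)\lambda$, while a minority client has $G(\{v\})\ge(N-1)\lambda$. So every majority client is preferred to every minority client.

At a later pick, suppose $S$ contains only majority clients. Every majority client is then within $\sqrt2$ of $S$, and every minority client is at distance $\lambda$ from $S$. Adding a minority client reduces no distance except its own. Its gain is therefore $\lambda<2.5\Delta$.

By (P), the first selection of a minority client can occur only at a pick where all candidates lie in a set of at most $H$ clients. This set is determined before the candidates are drawn.

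**Step 3: the probability.** More than $H$ clients remain at every pick. If $H<s$, the event in Step 2 is therefore impossible. Otherwise $H=\lfloor pN/4\rfloor$, and the event has conditional probability at most $(H/(N-K))^s\le(p/2)^s$ at each pick. A union bound over the $n$ picks gives

$$n(p/2)^s=2^{-s}\le1/4.\qquad∎$$

### A.3 Proof of Theorem 1(a) and (b)

Take the centers of Lemma 2. If no minority client is selected, then $u\perp W$. Since $\langle\bar c,u\rangle=h\Delta/N$,

$$\mathbb E\operatorname{dist}(\bar c,W)^2\ge\frac34\Big(\frac{\rho\Delta}{16}\Big)^2.\tag{4}$$

For (a), take $\Delta=\max\{1,\rho^{-1/2}/24\}$, so that the right side of (4) is $\Omega(\rho)$. We have

$$\frac1N\sum_i\|c_i\|^2\le1+5\Delta^2h/N\le9/4.$$

Multiplying the centers by $2\zeta/(3\mu)$ gives Assumption 2 and $\|w^*\|\le\zeta/\mu$.

For (b), take $\Delta=1$, so that the right side of (4) is $\Omega(\rho^2)$. All norms and mutual distances are at most 3. Multiplying the centers by $\zeta/(3\mu)$ gives Assumption 3 and $\|w^*\|\le\zeta/\mu$.

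Orthogonal maps preserve these properties, so Lemma 1 completes both cases. ∎

### A.4 Proof of Theorem 1(c)

We use about $\log n$ minorities, each of which contributes error of order $1/n$.

**The instance.** Let $J=\lfloor\frac14\log_2n\rfloor\ge1$, and let $M_0\ge2^Jn$ be any integer. For $j=0,\dots,J$, group $j$ consists of $2^jM_0$ blocks of $4^{J-j}$ identical clients. This determines $N$. Group $j$ contains a fraction $q_j\ge2^{-j-1}$ of the clients. Groups $j,\dots,J$ together contain a fraction at most $2^{-j}$.

A block $B$ in group $j$ has center

$$\sigma_je_B+\alpha_ju_j,\qquad \alpha_j^2=4^j/n,\qquad \sigma_j^2=1+j/J-\alpha_j^2,$$

where all the vectors $e_B$ and $u_j$ are orthonormal. There are $N/2^J$ blocks, so these vectors fit in $\mathbb R^N$. For $n\ge16$ we have $\alpha_j^2\le n^{-1/2}\le1/(4J)$. Hence $\sigma_j^2\ge3/4$, and distinct blocks are at distances in $[1,2]$.

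**Preferences.** Let $a$ be a client in group $j$ whose block misses $S$, and let $a'\notin S$ be in a group $l>j$. We claim that $G(S\cup\{a\})<G(S\cup\{a'\})$, including when $S=\emptyset$.

A center $z$ in any third block is closer to $a$, because

$$\|z-c_a\|^2\le\|z\|^2+1+j/J<\|z\|^2+1+l/J-2\alpha_l^2\le\|z-c_{a'}\|^2.$$

Choosing $a$ rather than $a'$ saves at least $4^{J-j}$ on the block of $a$. It costs at most $2\cdot4^{J-l}<4^{J-j}$ on the block of $a'$. This proves the claim.

A pick from group $l$ therefore requires both candidates to lie in groups $l,\dots,J$ or in blocks that meet $S$. There are at most $2^{-l}N+K4^J\le2^{1-l}N$ such clients, and at least $N/2$ clients remain. The conditional probability of such a pick is thus at most $16\cdot4^{-l}$. If $n_l$ is the number of blocks of group $l$ from which a client is ever selected, then

$$\mathbb E\,n_l\,\alpha_l^2\le16.$$

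**Distance to the span.** Define

$$z_j=u_j-\frac{\alpha_j}{\sigma_j}\sum_Be_B,$$

where the sum runs over the $n_j$ selected blocks of group $j$. These vectors are orthogonal to one another and to $W$. Since $n_j\le n\le M_0/2$,

$$\langle z_j,\bar c\rangle=q_j\alpha_j\Big(1-\frac{n_j}{2^jM_0}\Big)\ge\frac1{4\sqrt n}.$$

Also $\mathbb E\|z_j\|^2=1+\mathbb E\,n_j\alpha_j^2/\sigma_j^2\le23$. Bessel's and Jensen's inequalities give

$$\mathbb E\operatorname{dist}(\bar c,W)^2\ge\sum_{j=0}^J\mathbb E\frac{\langle z_j,\bar c\rangle^2}{\|z_j\|^2}\ge\frac{J+1}{368\,n}.$$

Multiplying the centers by $\zeta/(2\mu)$ gives Assumption 3 and $\|w^*\|\le\zeta/\mu$. Lemma 1 completes the proof. ∎

## B Complete Convergence Analysis

### B.1 The Gradient Estimator

**Lemma 3.** *Fix $w$. The estimator of Algorithm 1 can be written as $\hat g=\nabla f(w)-\beta+\xi$, where*

$$\mathbb E\xi=0,\qquad \mathbb E\|\beta\|^2\le16\zeta^2\Psi,\qquad \mathbb E\|\xi\|^2\le3T\zeta^2\Psi.$$

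*Proof.* Write $\bar g=\nabla f(w)$. For every client $v$, the triangle inequality gives

$$\|g_v-\bar g\|\le G(\{v\})/N\le\|g_v-\bar g\|+\zeta.$$

The first pick minimizes the middle term among the candidates. A uniformly chosen candidate $v'$ is a uniformly chosen client, and $\|b-\bar g\|\le\|g_{v'}-\bar g\|+\zeta$. Hence, with $Z^2=\frac1N\sum_i\|g_i-b\|^2$,

$$\mathbb E\|b-\bar g\|^2\le4\zeta^2,\qquad \mathbb EZ^2\le5\zeta^2.\tag{5}$$

Let $\mathbb E_j$ denote expectation given $b$ and the picks before pick $j$ of the second round. By Eq. (2),

$$\mathbb E_jY_j=\bar g-b-\beta_j,\qquad \beta_j=\frac1N\sum_{i\text{ dropped}}(g_i-b).$$

Set $\xi_j=Y_j-\mathbb E_jY_j$, and let $\beta$ and $\xi$ be the averages of $\beta_j$ and $\xi_j$ over $j$. The $\xi_j$ are martingale differences, so $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2=K^{-2}\sum_j\mathbb E\|\xi_j\|^2$.

At most $s+pN\le2\rho N$ clients are dropped at each pick. For a kept client $i$ of rank $r$, write $a_i=r-s+1\ge pN$. By Eq. (1),

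$$\mathbb E_j\|\xi_j\|^2\le\frac1{N^2}\sum_{i\text{ kept}}\frac{\|g_i-b\|^2}{\pi_j(i)}\le\frac1{sN}\sum_{i\text{ kept}}\|g_i-b\|^2\Big(\frac{a_i}N\Big)^{1-s}.\tag{6}$$

We will also use the identity $1/K=Tp^s$.

*Under Assumption 2,* Cauchy–Schwarz gives $\|\beta_j\|^2\le2\rho Z^2$, and the right side of (6) is at most $Z^2p^{1-s}/s$. By (5),

$$\mathbb E\|\beta\|^2\le10\zeta^2\rho,\qquad \mathbb E\|\xi\|^2\le\frac{5\zeta^2p^{1-s}}{sK}=\frac5sT\zeta^2p\le3T\zeta^2\rho.\tag{7}$$

*Under Assumption 3,* we have $\|g_i-b\|\le2\zeta$, so $\|\beta\|^2\le16\zeta^2\rho^2$. The $a_i$ are distinct integers between $\tau=\lceil pN\rceil\ge1$ and $N$. Separating the first term of the sum,

$$\frac1N\sum_{a=\tau}^N\Big(\frac aN\Big)^{1-s}\le p^{2-s}+\int_p^1x^{1-s}\,dx\le\begin{cases}2p^{2-s},&s\ge3,\\[2pt] 1+\frac12\ln n,&s=2.\end{cases}$$

Substituting into (6) gives $\mathbb E\|\xi\|^2\le\frac8sT\zeta^2p^2$ for $s\ge3$, and $\mathbb E\|\xi\|^2\le T\zeta^2(2+\ln n)/n$ for $s=2$. Both bounds are at most $3T\zeta^2\Psi$. ∎

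### B.2 Proof of Theorem 2

The rest is a standard analysis of SGD with a two-phase step size, as in Stich (2019). Let $B=16\zeta^2\Psi$, $V=3T\zeta^2\Psi$ and $\kappa=L/\mu$. All step sizes are at most $1/L$, so the vector $A_t=w_{t-1}-w^*-\eta_t\nabla f(w_{t-1})$ satisfies $\|A_t\|\le(1-\eta_t\mu)\|w_{t-1}-w^*\|$. Conditionally on $w_{t-1}$, Lemma 3 gives

$$\begin{aligned}\mathbb E\|w_t-w^*\|^2&=\|A_t\|^2+2\eta_t\langle A_t,\mathbb E\beta\rangle+\eta_t^2\,\mathbb E\|\beta-\xi\|^2\\&\le(1+\eta_t\mu)\|A_t\|^2+\eta_tB/\mu+2\eta_t^2(B+V)\\&\le(1-\eta_t\mu)\|w_{t-1}-w^*\|^2+3\eta_tB/\mu+2\eta_t^2V.\end{aligned}$$

Hence $x_t=\max\{0,\ \mathbb E\|w_t-w^*\|^2-3B/\mu^2\}$ satisfies

$$x_t\le(1-\eta_t\mu)x_{t-1}+2\eta_t^2V.$$

The first phase gives $x_{T_0}\le\|w^*\|^2e^{-T_0/\kappa}+2V/(\kappa\mu^2)$. In the second phase, $\eta_{T_0+t}=2/(\mu(2\kappa+t))$, so

$$(2\kappa+t)^2x_{T_0+t}\le(2\kappa+t-1)^2x_{T_0+t-1}+8V/\mu^2.$$

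Summing over $t=1,\dots,T_0$ yields

$$x_{2T_0}\le\|w^*\|^2e^{-T_0/\kappa}+\frac{8V(\kappa+T_0)}{\mu^2(2\kappa+T_0)^2}\le\|w^*\|^2e^{-T_0/\kappa}+\frac{8V}{\mu^2T_0}.$$

Since $T_0\ge T/8$, the last term is at most $192\zeta^2\Psi/\mu^2$. Adding $3B/\mu^2=48\zeta^2\Psi/\mu^2$ proves the bound. The algorithm uses $4T_0\le T$ rounds. ∎

### B.3 Proof of Corollary 1

At $w=0$, the gradients of the instance for Theorem 1(a) are $-\mu c_i$. The lower bound is therefore Eq. (4) with $T=1$, after the scaling in Appendix A.3.

For the upper bound, let $b=g_{v_1}$. If $K=1$, then $\rho=1$ and (5) suffices. If $K\ge2$, use $b+\frac1{K-1}\sum_{j=2}^KY_j$, which is a combination of the selected gradients. The baseline is fixed before the second pick, so the proof of (7) applies, with the variance bound at most doubled. The mean squared error is at most $30\zeta^2\rho$. ∎

## C Proof of Theorem 3

**(a)** Give $h=\lfloor N/2\rfloor$ clients the centers $2e_i+u$, with the $e_i$ and $u$ orthonormal, and call them *outer*. Place the other clients at the origin. Each outer client is at distance $\sqrt5$ from the origin and $\sqrt8$ from every other outer client.

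At the first pick, a client at the origin has cost $h\sqrt5$, and an outer client has larger cost. So the first pick is outer with probability at most $(h/N)^2\le1/4$. If it is not outer, every selected outer client represents only itself, and the outer clients receive total weight at most $K/N$. Therefore

$$\langle w^*-\mathbb EX_0,u\rangle\ge\frac hN-\frac KN-\frac14\ge\frac18.$$

Multiplying the centers by $\zeta/(3\mu)$ gives Assumption 3 and a floor of at least $\zeta^2/(576\mu^2)$.

**(b) Upper bound.** Let $\pi$ be the conditional distribution of one pick. The product formula in Eq. (1) shows that rank $r$ has probability at most $(s/m)(r/m)^{s-1}$. Since $m/N\to1$ uniformly over the picks,

$$N\sum_i\pi(i)^2\le\int_0^1s^2x^{2s-2}\,dx+o(1)=\frac{s^2}{2s-1}+o(1).$$

By Cauchy–Schwarz and Assumption 2,

$$\Big\|\sum_i\Big(\pi(i)-\frac1N\Big)(c_i-w^*)\Big\|^2\le\Big(N\sum_i\pi(i)^2-1\Big)\frac{\zeta^2}{\mu^2}\le\Big(\frac{(s-1)^2}{2s-1}+o(1)\Big)\frac{\zeta^2}{\mu^2}.$$

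The vector on the left is the conditional bias of the pick. Averaging over histories and picks gives the upper bound.

**Lower bound.** Fix $J\ge2$ and split the clients into $J$ types whose sizes differ by at most one. Put

$$\omega_j=\Big(\frac jJ\Big)^s-\Big(\frac{j-1}J\Big)^s,\qquad t_j=J\omega_j-1,\qquad \chi_J=\frac1J\sum_{j=1}^Jt_j^2.$$

The $t_j$ are distinct and sum to zero. A client $i$ of type $j$ has center $t_ju+\delta je_i$, with the $e_i$ and $u$ orthonormal. Choose $\delta>0$, independently of $N$ and $K$, so small that every distance within a type is less than every distance between types.

Once $S$ contains all types, an unselected client of type $j$ can reduce only its own distance, and its gain is $\sqrt2\delta j$. From then on, the rule picks a candidate of the highest type present. Since $K/N\to0$, this is type $j$ with conditional probability $\omega_j+o(1)$.

Before that time, all candidates belong to any given type with probability $J^{-s}+o(1)$ at each pick. So the expected number of picks until all types appear is bounded in terms of $J$ and $s$. As $K\to\infty$, the expected share of type $j$ among the selected clients therefore tends to $\omega_j$. It follows that

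$$\langle\mathbb EX_0-w^*,u\rangle\to\sum_j\omega_jt_j=\chi_J,\qquad \limsup\frac1N\sum_i\|c_i-w^*\|^2\le\chi_J+\delta^2J^2.$$

After scaling to satisfy Assumption 2, the limiting floor is at least

$$\frac{\chi_J^2}{\chi_J+\delta^2J^2}\cdot\frac{\zeta^2}{\mu^2}.$$

Let $\delta\to0$ and then $J\to\infty$. Since $\chi_J\to\int_0^1(sx^{s-1}-1)^2\,dx=(s-1)^2/(2s-1)$, the proof is complete. ∎
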